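\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\id}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\IM}{I^{\mathbb M}_\alpha}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\me}[3]{\langle #1|#2|#3\rangle}

\title{Maximal R\'enyi mutual information in spin chains:\\
Optimal area laws and their range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalet, Alhambra, Styliaris and Cirac proved an area law for the maximal R\'enyi mutual information of finite-range thermal spin chains, with a constant that is doubly exponential in the inverse temperature $\beta$. We determine the optimal dependence. For nearest-neighbor terms of norm at most $g$, the worst-case value per boundary bond is $e^{\beta g}-1$ up to universal factors, at every temperature. We then consider few-body interactions that decay as $e^{-\phi(r)}$, under mild regularity assumptions on $\phi$. The area law holds uniformly over this class at every temperature if and only if $\sum_j\phi(\tau_j)/\tau_j$ diverges, where $\tau_j$ is a tower of $j$ twos. If the series converges, the class contains chains with a volume law at fixed low temperature. For exponential decay, the optimal constant at low temperature is a tower of height proportional to $\beta$. The criterion is the same for all measured R\'enyi mutual informations of order $\alpha>2$. Our lower bounds use explicit chains of bounded local dimension, which are not translation invariant.
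\end{abstract}

\section{Introduction}

Thermal area laws say that a region shares only as much information with its surroundings as its boundary allows. For the von Neumann mutual information, Wolf, Verstraete, Hastings and Cirac proved the bound $2\beta\|H_I\|$, where $H_I$ is the interaction across the boundary \cite{wolf}. The dependence on $\beta$ is tied to the cost of tensor network descriptions, and for chains it was later reduced to $\beta^{2/3}$ up to logarithms \cite{kaa}. Area laws are also known for R\'enyi entropies of purified Gibbs states \cite{kaa,shiu}.

Scalet, Alhambra, Styliaris and Cirac \cite{sasc} studied a stronger measure, which these results do not control. The \emph{maximal R\'enyi mutual information} $I_\infty(A:B)$ is the logarithm of the smallest $\lambda$ with $\rho_{AB}\le\lambda\rho_A\otimes\rho_B$. It constrains all pairs of events, however rare. Their main result is an area law for $I_\infty$ for commuting Hamiltonians, at high temperature, and in one dimension. Only the last case covers noncommuting terms at low temperature. For a single cut in a chain with range $l$ and strength $J$, it reads
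\begin{equation}\label{eq:old}
I_\infty(A:B)\le 4fe^{f},\qquad f=4\beta Jl^2e^{1+4\beta Jl}.
\end{equation}
The proof uses a bound on Araki's expansionals \cite{araki,pgph} that is triply exponential in $\beta$. Bounds of that size remain in use, see for instance \cite[Lemma A.3]{bc}.

We replace \eqref{eq:old} by a single exponential and show that, for nearest-neighbor chains, the new bound is optimal up to a universal factor. The upper bound adapts to the expansional itself the type of expansion that is normally applied to a local observable \cite{araki,bouch,ad,pgph}. The lower bound needs a further idea, because a large expansional need not signal any correlation between $A$ and $B$. We give a construction that turns a strong response to a local perturbation into such correlations.

We also find how far the finite-range assumption can be relaxed. The closest work here is that of Scandi and Alhambra \cite{sa}. They show that complex-time evolution is entire for exponentially decaying few-body interactions, and that it can be singular for stretched exponential decay. Inserted into the argument of \cite{sasc}, their estimate already gives an area law of tower type for exponential decay, so we do not claim that case of the upper bound as new. We locate the exact threshold, which lies strictly between their two regimes, and we prove that the tower is necessary. Beyond the threshold we show that the mutual information itself can obey a volume law. This bears on their question of whether the singularity has physical consequences. Table~\ref{tab} collects the results.

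\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}\hline
Interaction & Worst-case $I_\infty$ across one cut & Theorems\\\hline
Nearest neighbor, norm $g$ & $\Theta(e^{\beta g}-1)$ for all $\beta$ & \ref{thm:fr}, \ref{thm:frlow}\\
Few-body, $e^{-\mu r}$ & tower of height $\Theta(\beta J)$ for large $\beta J$ & \ref{thm:ir}, \ref{thm:irlow}\\
Few-body, $e^{-r/(\log^* r)^p}$, $0<p\le1$ & bounded in system size for all $\beta$ & \ref{thm:ir}\\
Few-body, $e^{-r/(\log^* r)^p}$, $p>1$ & volume law for large $\beta J$ & \ref{thm:irlow}\\
Few-body, $e^{-r^\gamma}$, $0<\gamma<1$ & volume law for large $\beta J$ & \ref{thm:irlow}\\\hline
\end{tabular}
\caption{Summary of results. The iterated logarithm $\log^*$ is interpolated as in Section~\ref{sec:int}.}
\label{tab}
\end{table}

Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:area} states the area laws, and Section~\ref{sec:low} gives the matching lower bounds and the resulting criterion. The longer proofs are in the appendices.

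\section{Definitions}\label{sec:def}

We work on a finite interval $\Lambda\subset\mathbb Z$ whose sites have arbitrary finite dimensions. The Hamiltonian is $H=\sum_Xh_X$, where $h_X$ is Hermitian and acts on the nonempty set $X\subset\Lambda$. Its thermal state is $\rho=e^{-\beta H}/Z$. For $A\subset\Lambda$ we put $B=\Lambda\setminus A$, and $|\partial A|$ is the number of bonds $(x,x+1)$ that join $A$ to $B$. Logarithms are natural unless a base is shown.

\subsection{R\'enyi mutual information}

As in \cite{sasc}, let
\begin{equation}
I_\infty(A:B)=\log\inf\{\lambda:\rho\le\lambda\,\rho_A\otimes\rho_B\}.
\end{equation}
For $1<\alpha<\infty$, the measured R\'enyi mutual information is
\begin{equation}
\IM(A:B)=\sup\frac1{\alpha-1}\log\sum_iP(i)^\alpha Q(i)^{1-\alpha}.
\end{equation}
The supremum is over measurements, and $P$ and $Q$ are the outcome distributions in $\rho$ and $\rho_A\otimes\rho_B$. We set $I^{\mathbb M}_\infty=I_\infty$. Clearly $\IM\le I_\infty$. The sandwiched R\'enyi mutual information of order $\alpha$ lies between the two \cite{tom}, so all our bounds apply to it as well.

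Let $\Pi_A$ and $\Pi_B$ be nonzero projectors on $A$ and $B$. Write $p_A$, $p_B$ and $p_{AB}$ for the expectations of $\Pi_A$, $\Pi_B$ and $\Pi_A\otimes\Pi_B$ in $\rho$. Keeping only the outcome $\Pi_A\otimes\Pi_B$ gives, for $1<\alpha\le\infty$,
\begin{equation}\label{eq:witness}
\IM(A:B)\ge\log\frac{p_{AB}}{p_Ap_B}+\eta\log p_{AB},\qquad \eta=\frac1{\alpha-1},
\end{equation}
with $\eta=0$ for $\alpha=\infty$.

\subsection{Interactions}\label{sec:int}

Write $d_X=\max X-\min X$. A \emph{decay profile} is a nondecreasing function $\phi$ on the nonnegative integers such that $\phi(0)=0$, the ratio $\phi(r)/r$ is nonincreasing for $r\ge1$, and $\phi(r)\ge c_0r^\gamma$ for some $c_0,\gamma>0$. Every profile is subadditive. The class $\mathcal H(\phi,k,J)$ consists of all chain Hamiltonians with
\begin{equation}\label{eq:class}
h_X=0\ \text{ for }|X|>k,\qquad\quad \sup_x\sum_{X\ni x}e^{\phi(d_X)}\|h_X\|\le J .
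\end{equation}
Let $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$. Our bounds are expressed through
\begin{equation}
\Sigma(n)=\sum_{j:\,\tau_j\le n}\frac{\phi(\tau_j)}{\tau_j},\qquad
\xi(y)=\sup\{n\in\mathbb N_0:\Sigma(n)\le y\}.
\end{equation}
The length $\xi(y)$ is finite for every $y\ge0$ exactly when $\Sigma(\infty)=\infty$.

For exponential decay, $\phi(r)=\mu r$, we have $\xi(y)=\tau_{\lfloor y/\mu\rfloor}-1$. For $\phi(r)=r^\gamma$ with $0<\gamma<1$, the series converges. An intermediate family, indexed by $p>0$, is obtained by interpolating linearly between the values $\phi(\tau_j)=\tau_j/(j+2p)^p$. These profiles are of order $r/(\log^*r)^p$, where $\log^*r=\min\{j:\tau_j\ge r\}$, and the series diverges exactly for $p\le1$.

\section{Thermal area laws}\label{sec:area}

A set $X$ \emph{crosses} the bond $(x,x+1)$ if $\min X\le x<\max X$. Given a bond, let $H'$ be $H$ with the crossing terms deleted. The expansional of that bond is
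\begin{equation}
E(t)=e^{tH'}e^{-tH},\qquad t\ge0 .
\end{equation}
We start with a version of \cite[Lemma 1]{sasc} for several cuts.

\begin{lemma}\label{lem:red}
Consider a class of Hamiltonians that is closed under deleting terms and under $H\mapsto-H$. If $\|E(\beta/2)\|\le\mathcal E$ for every member and every bond, then $I_\infty(A:B)\le8|\partial A|\log\mathcal E$ for every member and every $A$.
\end{lemma}

\begin{proof}
Delete the crossing terms at the boundary bonds, one bond at a time. This leaves a Hamiltonian $\tilde H$ whose thermal state is a product $\sigma=\sigma_A\otimes\sigma_B$. The operator $F=e^{\beta\tilde H/2}e^{-\beta H/2}$ is a product of $|\partial A|$ expansionals, and $F^{-1}$ is the adjoint of the corresponding operator for $-H$. With $\kappa=\mathcal E^{2|\partial A|}$ we get $\kappa^{-1}\le FF^\dagger\le\kappa$, that is,
\[
\kappa^{-1}e^{-\beta\tilde H}\le e^{-\beta H}\le\kappa e^{-\beta\tilde H}.
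\]
Thus $z=Z/\Tr e^{-\beta\tilde H}\le\kappa$ and $\sigma/(\kappa z)\le\rho\le\kappa\sigma/z$. Partial traces give $\sigma_A\le\kappa z\rho_A$ and $\sigma_B\le\kappa z\rho_B$. Hence $\rho\le\kappa^3z\,\rho_A\otimes\rho_B\le\kappa^4\rho_A\otimes\rho_B$.
\end{proof}

The usual estimate of $E(t)$ bounds the imaginary-time evolution of the crossing terms and then exponentiates. It pays for the growth of the support again at every order of the Dyson series. In Appendix~\ref{app:exp} we follow the support of $E(t)$ itself, so that each site is paid for once. This saves one exponential.

\begin{theorem}[Finite range]\label{thm:fr}
Let $H=\sum_xh_{\{x,x+1\}}$ with $\|h_{\{x,x+1\}}\|\le g$. For every $\beta>0$ and every $A$,
\begin{equation}\label{eq:fr}
I_\infty(A:B)\le24\,|\partial A|\,\big(e^{\beta g}-1\big).
\end{equation}
If instead each term acts within $l\ge2$ consecutive sites and $\sup_x\sum_{X\ni x}\|h_X\|\le J$, then \eqref{eq:fr} holds with $g=(l-1)J$.
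\end{theorem}

For a single cut this is below \eqref{eq:old} at every temperature. The proof is in Appendix~\ref{app:fr}.

For interactions of infinite range, the support can grow at many places at once, and its histories are described by trees. A tree that branches often can be grown in many orders, but it needs long edges to fit on a line. Lemma~\ref{lem:pack} in Appendix~\ref{app:ir} quantifies this tradeoff and leads to the next result.

\begin{theorem}[Infinite range]\label{thm:ir}
For every decay profile $\phi$ and every $k\ge2$ there is a constant $C$ such that, for all $H\in\mathcal H(\phi,k,J)$, all $\beta>0$ and all nonempty $A\subsetneq\Lambda$,
\begin{equation}
I_\infty(A:B)\le|\partial A|\;y\,\xi(y),\qquad y=C(1+\beta J).
\end{equation}
\end{theorem}

\section{Matching lower bounds}\label{sec:low}

Our examples have two layers. The first is a system with a configuration whose thermal weight rises enormously when a single local term is switched on. The second is a clock, shared by $A$ and $B$, that switches this term on in both halves at once.

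A \emph{fuel system} of length $n$ is a row of $n$ registers with a fixed product basis, together with the following data:
\begin{itemize}
\item a basis vector $\ket f$;
\item a real symmetric matrix $G_0$ with nonpositive off-diagonal entries;
\item a real symmetric matrix $W$ on the first register, with nonnegative entries and $\|W\|\le1$.
\end{itemize}
We put $G_1=G_0-W$ and, for $i=0,1$,
\begin{equation}
w_i=\me f{e^{-\beta G_i}}f,\qquad Z_i=\Tr e^{-\beta G_i},\qquad M=\max\{\|G_0\|,\|G_1\|\}.
\end{equation}

The clock is in the spirit of the Feynman--Kitaev construction and its versions on a line \cite{ksv,agik}. Fix $m\ge2$. Let $A$ and $B$ be the two halves of a chain, each with sites numbered $1,\dots,\max\{m,n\}$ away from the cut. In each half, the first $n$ sites carry a copy of the fuel system. The first $m$ sites carry clock registers with basis $\{\circ,0,1,2,3\}$. We read $\circ$ as an empty site and a digit as a labeled particle. The allowed moves are
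\begin{equation}\label{eq:moves}
\begin{aligned}
1{\circ}\leftrightarrow{\circ}1,\quad 2{\circ}\leftrightarrow{\circ}2&\qquad\text{on sites $(j,j+1)$ of either half, $j<m$},\\
1\leftrightarrow2&\qquad\text{on site $m$ of either half},\\
00\leftrightarrow11,\quad22\leftrightarrow33&\qquad\text{on the two sites next to the cut}.
\end{aligned}
\end{equation}
Let $\Delta$ be the sum of the local operators $(\ket u-\ket v)(\bra u-\bra v)$ over all moves $u\leftrightarrow v$. Let $P^A$ and $P^B$ project onto the label $3$ at the first site of $A$ and of $B$. The Hamiltonian is
\begin{equation}\label{eq:H}
H=\tfrac18\Delta+\big(G_0^A-P^AW^A\big)+\big(G_0^B-P^BW^B\big).
\end{equation}
Only one nearest-neighbor term crosses the cut.

\begin{lemma}\label{lem:clock}
Let $\beta\ge2$ and $N=8m$, and suppose that $\log(w_1/w_0)\ge N\log N$. For $2<\alpha\le\infty$ and $\eta=1/(\alpha-1)$, the thermal state of \eqref{eq:H} satisfies
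\begin{equation}\label{eq:clock}
\IM(A:B)\ge(1-\eta)N\log N-2\eta\log\frac{Z_1}{w_1}-16M-4\beta-11N\log\beta .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:clock}, and its idea is as follows. Consider the event that one half has its clock at the start and its fuel in the state $f$. Up to a controlled error, its weight comes from imaginary-time histories in which the clock runs to the end and back, which costs about $1/N!$. For the joint event this cost is paid once, while in the product of the marginals it is paid twice.

For nearest-neighbor chains we use a fuel in which a single front moves outward and lowers the energy of each bond it passes (Appendix~\ref{app:frlow}).

\begin{theorem}[Optimality for nearest neighbors]\label{thm:frlow}
Consider nearest-neighbor chains with terms of norm at most $g$ and local dimension at most $15$.
\begin{enumerate}
\item[(a)] There is a universal $c>0$ such that, for all $\beta,g>0$ and every prescribed $|\partial A|\ge1$, some such chain has
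\[
I_\infty(A:B)\ge c\,|\partial A|\,\big(e^{\beta g}-1\big).
\]
\item[(b)] For each $2<\alpha<\infty$ there is $c_\alpha>0$ such that, whenever $\beta g\ge1/c_\alpha$, some such chain has $\IM(A:B)\ge e^{c_\alpha\beta g}$ across a single cut.
\end{enumerate}
\end{theorem}

For infinite range we let spins flip along a tree. Trees that can be grown in many orders go back to Bouch \cite{bouch}. Pettinari \cite{pet} used facilitated flips on such trees in two dimensions, to release a frozen configuration by a boundary term. Related one-dimensional models appear in \cite{sa,tails}. Our tree, given in Appendix~\ref{app:irlow}, has edge lengths that grow like a tower.

\begin{theorem}[Optimality for infinite range]\label{thm:irlow}
For every decay profile $\phi$ and every $2<\alpha\le\infty$ there is $c>0$ with the following property. Let $\beta J\ge1/c$, and let $n$ be an integer with $e^{\beta J}\le n\le\xi(c\beta J)$. Then there is $H\in\mathcal H(\phi,2,J)$ on $2n$ sites of dimension at most $10$ whose two halves satisfy
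\begin{equation}
\IM(A:B)\ge c\,\beta J\,n .
\end{equation}
\end{theorem}

Each term of $\Sigma$ is at most $\phi(1)$, so $\xi(y)\ge\tau_{\lfloor y/\phi(1)\rfloor}-1$. The range of $n$ is therefore nonempty for all large $\beta J$. Combining Theorems~\ref{thm:ir} and~\ref{thm:irlow} gives the criterion.

\begin{theorem}[Exact threshold]\label{thm:crit}
Fix a decay profile $\phi$, $k\ge2$, $J>0$ and $2<\alpha\le\infty$. Let $\mathcal I(\beta)$ be the supremum of $\IM(A:B)/|\partial A|$ over all $H\in\mathcal H(\phi,k,J)$ and all nonempty $A\subsetneq\Lambda$. Then
\begin{equation}
\mathcal I(\beta)<\infty\ \text{ for all }\beta>0\qquad\Longleftrightarrow\qquad\sum_{j\ge0}\frac{\phi(\tau_j)}{\tau_j}=\infty .
\end{equation}
If the series diverges, there are $c,C>0$, depending only on $\phi,k,\alpha$, such that for all large $\beta J$
\begin{equation}\label{eq:two}
c\beta J\,\xi(c\beta J)\le\mathcal I(\beta)\le C\beta J\,\xi(C\beta J).
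\end{equation}
If it converges, then at every sufficiently large fixed $\beta$ there are chains in the class whose half-chain value of $\IM$ grows at least linearly with their length.
\end{theorem}

\begin{proof}
If the series diverges, $\xi$ is finite. The upper bound is then Theorem~\ref{thm:ir}, and the lower bound is Theorem~\ref{thm:irlow} with $n=\xi(c\beta J)$. If it converges and $c\beta J\ge\max\{1,\Sigma(\infty)\}$, then $\xi(c\beta J)=\infty$, so Theorem~\ref{thm:irlow} applies to every $n\ge e^{\beta J}$.
\end{proof}

For $\phi(r)=\mu r$, both sides of \eqref{eq:two} are towers of height $\Theta(\beta J)$. In the volume-law examples, the von Neumann mutual information is still at most $2\beta J$ by \cite{wolf}.

\section{Conclusion}

For nearest-neighbor chains, the area law for $I_\infty$ holds with a constant of order $e^{\beta g}-1$, and no smaller order is possible. For few-body interactions with a regular decay profile, a single series decides whether it holds at all temperatures. The same series governs the optimal constant at low temperature.

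The lower bounds are worst-case statements. Our chains are not translation invariant, and the lengths of their layers are chosen according to $\beta$. We have not determined what happens under translation invariance, nor the best exponent $c_\alpha$ in Theorem~\ref{thm:frlow}(b). The lower bounds say nothing about orders $\alpha\le2$.

\appendix

\section{Growth of the support}\label{app:exp}

This appendix sets up the expansion behind both upper bounds. As in \cite{pgph,sa}, we separate the steps that enlarge the support from those that do not.

Place the cut at the bond $(0,1)$. Define $\cL_X(O)=-Oh_X$ if $X$ crosses it, and $\cL_X(O)=[h_X,O]$ otherwise. Since $\frac{d}{dt}E=H'E-EH$, we have $E(t)=e^{t\cL}(\id)$ with $\cL=\sum_X\cL_X$. Also $\|\cL_X\|\le2\|h_X\|$ in the norm induced by the operator norm. If $O$ acts on $S$, then
\begin{enumerate}
\item[(i)] $\cL_X(O)$ acts on $S\cup X$;
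\item[(ii)] $\cL_X(O)=0$ unless $X$ meets $S$ or crosses the cut.
\end{enumerate}
Put $\cL^S=\sum_{X\subset S}\cL_X$. Duhamel's formula gives
\begin{equation}\label{eq:duh}
e^{t\cL}(O)=e^{t\cL^S}(O)+\sum_{X\not\subset S}\int_0^te^{(t-s)\cL}\cL_Xe^{s\cL^S}(O)\,ds .
\end{equation}
By (i), $e^{s\cL^S}(O)$ acts on $S$. So only the sets allowed by (ii) contribute, and we can apply \eqref{eq:duh} again with $S\cup X$ in place of $S$. Each step adds a site, so the iteration terminates.

Fix an initial set $S_0$. Call $(X_1,\dots,X_r)$ a \emph{growth sequence} if, with $S_i=S_{i-1}\cup X_i$, each $X_i$ is not contained in $S_{i-1}$ and either meets $S_{i-1}$ or crosses the cut. Starting from $O=\id$ and taking norms, we obtain
\begin{equation}\label{eq:growth}
\|E(t)\|\le\sum_{r\ge0}\ \sum_{(X_1,\dots,X_r)}\ \prod_{i=1}^r\|\cL_{X_i}\|\int_{0<t_1<\dots<t_r<t}\exp\Big(\sum_{i=0}^r(t_{i+1}-t_i)\|\cL^{S_i}\|\Big)\,dt_1\cdots dt_r ,
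\end{equation}
where $t_0=0$, $t_{r+1}=t$, and the inner sum is over growth sequences. The derivation used only (i) and (ii).

We will also use the hook length formula for forests \cite{knuth}. A rooted forest with $r$ vertices has exactly
\begin{equation}\label{eq:hook}
\frac{r!}{\prod_v|T_v|}
\end{equation}
orderings in which every vertex precedes its descendants. Here $T_v$ consists of $v$ and its descendants.

\section{Technical proofs of main results}

\subsection{Proof of Theorem \ref{thm:fr}}\label{app:fr}

For nearest neighbors take $S_0=\{0,1\}$. Then $S_i$ is an interval containing $i+1$ bonds, so $\|\cL^{S_i}\|\le2g(i+1)$. There are at most two choices for each $X_i$. The exponent in \eqref{eq:growth} is at most $2gt+2g\sum_{i=1}^r(t-t_i)$, which is symmetric in the $t_i$. Therefore
\[
\|E(t)\|\le e^{2gt}\sum_{r\ge0}\frac{(4g)^r}{r!}\Big(\frac{e^{2gt}-1}{2g}\Big)^r=\exp\big(2gt+2(e^{2gt}-1)\big)\le\exp\big(3(e^{2gt}-1)\big).
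\]
Lemma~\ref{lem:red} now gives \eqref{eq:fr}.

For range $l$, divide the chain into blocks of $l-1$ sites, with the bond under consideration between two blocks. If necessary, add one-dimensional sites at the ends. Assign each $X$ to the pair formed by the block containing $\min X$ and the next block. This pair contains $X$, and every crossing set is assigned to the pair at the cut. The sum of the $\cL_X$ assigned to one pair has norm at most $2(l-1)J$, and these sums satisfy (i) and (ii) on the chain of blocks. The estimate on $\|E(t)\|$ thus holds for every bond with $g=(l-1)J$, and Lemma~\ref{lem:red} applies again. \qed

\subsection{Proof of Theorem \ref{thm:ir}}\label{app:ir}

Here $S_0=\emptyset$, and all constants depend only on $\phi$ and $k$. To a growth sequence we associate a tree $T$ whose vertices are the sets $X_1,\dots,X_r$ and an extra root. A crossing set is a child of the root. Any other set is a child of the earliest set that it meets. Define
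\[
\cost(T)=\sum_X\big(\phi(d_X)+\log|T_X|\big),
\]
where sums and products over the vertices of $T$ omit the root.

\begin{lemma}[Packing a tree on a line]\label{lem:pack}
There is a constant $C_1$ such that every tree arising from a growth sequence of length $r\ge1$ has
\[
\cost(T)\ge r\big(\Sigma(r)/C_1-1\big).
\]
\end{lemma}

\begin{proof}
Put $K=1+\cost(T)/r$. We must show that $\Sigma(r)\le C_1K$. Let $\psi(u)=(u/c_0)^{1/\gamma}$, so that $\phi(s)\le u$ implies $s\le\psi(u)$.

Each vertex $X$ contains a \emph{new site}, lying in no earlier set. Choose one for each vertex; these $r$ sites are distinct. Each vertex also has an \emph{anchor} in $[\min X,\max X]$. This is the site $0$ if $X$ is crossing, and otherwise a site shared with its parent.

Fix $a\ge1$ and define
\[
R=e^{8Ka},\qquad D=\lfloor\psi(4KR)\rfloor,\qquad\lambda=2D+1,\qquad b=\psi(8Kk\lambda).
\]
We first prove that
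\begin{equation}\label{eq:window}
r\ge4\lambda\qquad\Longrightarrow\qquad\sum_{X:\ a<d_X\le b}d_X\ge\frac r4 .
\end{equation}

Call the vertices with $|T_X|\ge R$ the \emph{trunk}. It has at most $Kr/\log R=r/(8a)$ vertices, and together with the root it is closed under taking parents. Let $Y$ be the union of $\{0\}$ and the sets in the trunk, and let $Y_D$ be the set of integers within distance $D$ of $Y$.

The remaining vertices split into branches $T_U$, each of size less than $R$, where the parent of $U$ is the root or lies in the trunk. Call a branch \emph{light} if $\sum_{X\in T_U}\phi(d_X)\le4K|T_U|$. The other branches contain at most $r/4$ vertices in total. For a light branch, subadditivity gives $\phi(\sum_{X\in T_U}d_X)\le4KR$, so $\sum_{X\in T_U}d_X\le D$. All its sites are therefore within distance $D$ of the anchor of $U$, which lies in $Y$. Counting the new sites of the trunk and of the light branches gives $|Y_D|\ge3r/4$.

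For an upper bound, start with the $D$-neighborhood of $0$ and add the $D$-neighborhoods of the trunk sets in the order of the sequence. Adding $X$ contributes at most $k\lambda$ sites. It also contributes at most $d_X$ sites: its neighborhood lies in an interval of $d_X+\lambda$ sites, of which the $\lambda$ around its anchor are already present. Hence
\[
\frac{3r}4\le\lambda+\sum_{X\in\text{trunk}}\min\{d_X,k\lambda\}.
\]
Trunk sets with $d_X\le a$ contribute at most $r/8$. Sets with $d_X>b$ have $\phi(d_X)>8Kk\lambda$. There are at most $r/(8k\lambda)$ of them, so they also contribute at most $r/8$. If $\lambda\le r/4$, the remaining sets contribute at least $r/4$. This proves \eqref{eq:window}.

By the definitions, $\log_2\max\{b,4\lambda\}\le C_2Ka$ for some constant $C_2$. If $a\ge2C_2K$, this is at most $a^2/2\le2^a$. So for $a=\tau_j\ge2C_2K$ we have $\max\{b,4\lambda\}\le\tau_{j+2}$. If also $\tau_{j+2}\le r$, then \eqref{eq:window} and the monotonicity of $\phi(s)/s$ give
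\[
\sum_{X:\ \tau_j<d_X\le\tau_{j+2}}\phi(d_X)\ge\frac r4\,\frac{\phi(\tau_{j+2})}{\tau_{j+2}} .
\]
Each $X$ occurs for at most two values of $j$. Summing over $j$ shows that these terms $\phi(\tau_{j+2})/\tau_{j+2}$ add up to at most $8K$. Since $\tau_j\ge j+1$, at most $2+2C_2K$ terms of $\Sigma(r)$ remain, each at most $\phi(1)$. As $K\ge1$, this gives $\Sigma(r)\le C_1K$.
\end{proof}

We now sum over trees. For a growth sequence of length $r$ we have $\|\cL^{S_i}\|\le2kJr$. By \eqref{eq:hook}, at most $r!/\prod_X|T_X|$ sequences give the same tree. Put
\[
u_X=\frac{e^{\phi(d_X)/2}\|h_X\|}{ekJ}.
\]
With $t=\beta/2$ and $r$ the number of non-root vertices of $T$, \eqref{eq:growth} yields
\begin{equation}\label{eq:treesum}
\|E(\beta/2)\|\le\sum_T\big(\beta e^{k\beta J}\big)^r\prod_X\frac{\|h_X\|}{|T_X|}\le\sum_Te^{2k\beta Jr-\cost(T)/2}\prod_Xu_X .
\end{equation}
The last step uses $ex\le e^x$ with $x=k\beta J$.

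Next we show that $\sum_T\prod_Xu_X$ is bounded. For $|X|\le k$, \eqref{eq:class} gives $\sum_{X'\cap X\ne\emptyset}u_{X'}\le1/e$. Consider trees of depth at most $h$ with top vertex $X$, in which each child meets its parent and siblings are distinct sets. Let $V_X^{(h)}$ be their total weight, the weight being the product of the $u$'s. Then $V_X^{(0)}=u_X$ and
\[
V_X^{(h+1)}\le u_X\prod_{X'\cap X\ne\emptyset}\big(1+V_{X'}^{(h)}\big),
\]
so $V_X^{(h)}\le eu_X$ by induction. A crossing set with $\min X=1-s$ has $d_X\ge s$. Taking the product over the possible children of the root, we find
\[
\sum_T\prod_Xu_X\le\exp\Big(e\sum_{X\text{ crossing}}u_X\Big)\le\exp\Big(\sum_{s\ge1}e^{-\phi(s)/2}\Big)=:C_3<\infty .
\]

Let $y=C(1+\beta J)$, with $C$ so large that $y\ge C_1(3+4k\beta J)$ and $y\ge\phi(1)$. Then $\xi=\xi(y)\ge1$, and we may assume that $\xi$ is finite. For $r>\xi$ we have $\Sigma(r)>y$, and Lemma~\ref{lem:pack} makes the exponent in \eqref{eq:treesum} negative. For $r\le\xi$ the exponent is at most $2k\beta J\xi$. Thus
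\[
\log\|E(\beta/2)\|\le\log C_3+2k\beta J\xi\le y\,\xi/8
\]
if $C$ is large enough. Lemma~\ref{lem:red} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:clock}}\label{app:clock}

\emph{The clock.} Let $\mathsf s=0{\circ}\cdots{\circ}$ and $\mathsf e=3{\circ}\cdots{\circ}$ be clock configurations of one half. A half is \emph{on} if its first clock register shows $3$.

A single particle with label $1$ or $2$ moves along a path with $2m$ vertices: outward with label $1$, and back with label $2$. The configurations reachable from $(\mathsf s,\mathsf s)$ therefore form a $2m\times2m$ grid, with $(\mathsf s,\mathsf s)$ and $(\mathsf e,\mathsf e)$ attached to opposite corners. All degrees are at most $4$. The only configuration with a half on is $(\mathsf e,\mathsf e)$, at distance $4m=N/2$ from $(\mathsf s,\mathsf s)$.

Starting from $(\mathsf s,v)$ with $v\ne\mathsf s$, the half $A$ is never on. There are two cases. If the first register of $v$ is not $0$, no move within $B$ can make it $0$. No move across the cut is then ever possible, and $A$ stays in $\mathsf s$. Otherwise $v$ has a particle with label $0$ at site $1$, and at least one more particle. Particles are conserved in each half and cannot pass one another. The first particle of $B$ thus never reaches site $m$, and its label stays in $\{0,1\}$. It is the only particle that can occupy site $1$ of $B$, so the move $22\to33$ never occurs.

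\emph{Path representation.} The matrix $-\Delta/8$ generates a Markov chain $(c_t)$ on clock configurations, in which each move occurs at rate $1/8$. Expanding $e^{-\beta H}$ in the off-diagonal part of $\Delta$ gives the Feynman--Kac formula
\begin{equation}\label{eq:fk}
\me c{e^{-\beta H}}c=\mathbb E_c\big[\,\mathbf 1_{\{c_\beta=c\}}\;U_A\otimes U_B\,\big],
\end{equation}
an identity between operators on the fuel registers. Here $U_A$ is a time-ordered product, with a factor $e^{-tG_1}$ for each interval of length $t$ in which $A$ is on, and $e^{-tG_0}$ for each interval in which it is off. The operator $U_B$ is defined in the same way.

The sign conditions imply $0\le e^{-tG_0}\le e^{-tG_1}$ entrywise. Hence $U_A$ and $U_B$ lie entrywise between $e^{-\beta G_0}$ and $e^{-\beta G_1}$. The empty clock has no moves, and $Z_0\ge e^{-\beta}Z_1$ because $\|W\|\le1$. Therefore
\begin{equation}\label{eq:Z}
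e^{-2\beta}Z_1^2\le Z_0^2\le Z\le25^mZ_1^2 .
\end{equation}
Let $\Pi_A$ and $\Pi_B$ project onto $\ket{\mathsf s}\otimes\ket f$ in their halves. By symmetry $p_A=p_B$.

\emph{The marginal probability.} We sum \eqref{eq:fk} over the $5^m$ configurations $(\mathsf s,v)$. Paths on which $A$ is never on contribute at most $5^mw_0Z_1$ to $Zp_A$. Every other closed path starts at $(\mathsf s,\mathsf s)$ and makes at least $N$ jumps. On that component the total jump rate is below $1$, so such paths have probability at most $\beta^N/N!$. Using $w_0\le w_1/N!$ and $5^m\le\beta^N$, we get
\begin{equation}\label{eq:pA}
Zp_A\le Z_1\Big(5^mw_0+\frac{\beta^N}{N!}w_1\Big)\le2Z_1w_1\frac{\beta^N}{N!}.
\end{equation}

\emph{The joint probability.} Fix a shortest route from $(\mathsf s,\mathsf s)$ to $(\mathsf e,\mathsf e)$. Keep only the paths that follow it during $[0,1]$, stay at $(\mathsf e,\mathsf e)$ until time $\beta-1$, and retrace it during $[\beta-1,\beta]$. Their probability is at least
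\[
\frac{e^{-\beta}8^{-N}}{((N/2)!)^2}\ge\frac{e^{-\beta}8^{-N}}{N!}.
\]
On each of them,
\[
\me f{U_A}f\ge\me f{e^{-G_0}}f^2\,\me f{e^{-(\beta-2)G_1}}f\ge e^{-4M}w_1 ,
\]
where the first step is entrywise and the second uses the spectral theorem. The same holds for $B$, so
\begin{equation}\label{eq:pAB}
Zp_{AB}\ge e^{-\beta-8M}\,\frac{8^{-N}}{N!}\,w_1^2 .
\end{equation}

Together, \eqref{eq:Z}, \eqref{eq:pA} and \eqref{eq:pAB} give
\[
\frac{p_{AB}}{p_Ap_B}\ge\frac{e^{-3\beta-8M}\,N!}{4\,(8\beta^2)^N},\qquad\quad
p_{AB}\ge\frac{e^{-\beta-8M}}{8^N25^mN!}\Big(\frac{w_1}{Z_1}\Big)^2 .
\]
Insert these into \eqref{eq:witness}, and use $0\le\eta<1$ and $\log N!\ge N\log N-N$. This yields the first four terms of \eqref{eq:clock}, with a further loss of at most
\[
\log4+N+N\log(64\beta^2)+m\log25 .
\]
For $N\ge16$ and $\beta\ge2$ this is at most $11N\log\beta$. \qed

\subsection{Proof of Theorem \ref{thm:frlow}}\label{app:frlow}

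By rescaling, we may take $g=1/2$. Adding a constant to a term does not change $\rho$. It therefore suffices that each bond term has spectral width (largest minus smallest eigenvalue) at most $1$.

The fuel registers have basis $\{\mathsf f,\mathsf h,\mathsf a\}$, for fuel, head and ash. On the bond $(j,j+1)$ define the projector
\[
\pi_j=\ket{\mathsf{ff}}\bra{\mathsf{ff}}+\tfrac12\big(\ket{\mathsf{hf}}-\ket{\mathsf{ah}}\big)\big(\bra{\mathsf{hf}}-\bra{\mathsf{ah}}\big).
\]
Let $\gamma_j=1/4$ for $j\le m$ and $\gamma_j=1$ for $j>m$, and set
\[
G_0=\sum_{j=1}^{n-1}\gamma_j\pi_j,\qquad W=\tfrac18\big(\ket{\mathsf f}\bra{\mathsf h}+\ket{\mathsf h}\bra{\mathsf f}\big),\qquad\ket f=\ket{\mathsf f\cdots\mathsf f}.
\]
The local dimension in \eqref{eq:H} is at most $15$. In each half, assign $PW$ to the bond $(1,2)$ and the move at site $m$ to the bond $(m-1,m)$. A bond with $j\le m$ then has at most four contributions, each of width $1/4$: fuel, hopping, and these two terms. A bond with $j>m$ carries only $\pi_j$. The term across the cut has width $1/4$. So all widths are at most $1$.

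The vector $\ket f$ is an eigenvector of $G_0$, and $G_0$ is positive semidefinite. Hence
\begin{equation}\label{eq:w0}
\log w_0=-\beta\sum_{j=1}^{n-1}\gamma_j,\qquad M\le n,\qquad Z_1\le3^ne^\beta .
\end{equation}
Let $\ket z=\ket{\mathsf a\cdots\mathsf a\mathsf h}$. The matrix $n\id-G_1$ has nonnegative entries, and it connects $f$ to $z$ in $n$ steps of amplitude at least $1/8$. The $n$-th term of its exponential series gives
\[
\me z{e^{-G_1}}f\ge\frac{e^{-n}8^{-n}}{n!}\ge(8en)^{-n}.
\]
Since $\me z{G_1}z\le1/2$, Jensen's inequality gives $\me z{e^{-(\beta-2)G_1}}z\ge e^{-\beta}$. All entries are nonnegative, so
\begin{equation}\label{eq:w1}
\log w_1\ge-2n\log(8en)-\beta .
\end{equation}
Below, $o(1)$ refers to $\beta\to\infty$.

\emph{Part (a).} Choose
\[
\ell=\big\lfloor e^{\beta/2-21}/8\big\rfloor,\qquad m=\lfloor5\ell/\beta\rfloor,\qquad n=m+\ell+1 .
\]
Then $n=(1+o(1))\ell$ and $\log(8en)=\beta/2-20+o(1)$. Exactly $\ell$ bonds have $\gamma_j=1$, so \eqref{eq:w0} and \eqref{eq:w1} give
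\[
\log\frac{w_1}{w_0}\ge(40-o(1))n-\beta(m+2)=(35-o(1))\ell .
\]
On the other hand, $N\log N=(20+o(1))\ell$ and $N\log\beta=o(\ell)$. Lemma~\ref{lem:clock} applies for large $\beta$, and with $\eta=0$ it gives $I_\infty\ge(4-o(1))\ell$. Since $\beta/2=\beta g$, this proves the claim for one cut when $\beta g$ exceeds a universal constant.

For the remaining values of $\beta g$, take two qubits with $H=-g\,\sigma^z\otimes\sigma^z$. Then $I_\infty=\log(1+\tanh\beta g)$, whose ratio to $e^{\beta g}-1$ is bounded away from zero on any bounded range.

For a general value of $|\partial A|$, place that many uncoupled copies side by side, reflecting every second one. The quantity $I_\infty$ is additive under tensor products.

\emph{Part (b).} Fix an integer $R$ with $8R(1-\eta)\ge5$, and put
\[
\theta=\frac1{5(8R+2)},\qquad n=\lfloor e^{\theta\beta}\rfloor,\qquad m=Rn .
\]
Now every $\gamma_j$ equals $1/4$. From \eqref{eq:w0} and \eqref{eq:w1},
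\[
\log\frac{w_1}{w_0}\ge\big(\tfrac14-2\theta-o(1)\big)\beta n,\qquad\log\frac{Z_1}{w_1}\le(2\theta+o(1))\beta n ,
\]
while $N\log N=(8R\theta+o(1))\beta n$. As $(8R+2)\theta<1/4$, Lemma~\ref{lem:clock} applies for large $\beta$. It gives
\[
\IM(A:B)\ge(5\theta-4\theta-o(1))\beta n\ge e^{\theta\beta}
\]
for all sufficiently large $\beta$. \qed

\subsection{Proof of Theorem \ref{thm:irlow}}\label{app:irlow}

\emph{The tree.} Label the fuel registers $0,\dots,n-1$ away from the cut. Put $s_j=\tau_j^2$, so that $s_0=1$ and $s_j$ divides $s_{j+1}$. The \emph{level} of $x\ge1$ is the largest $j$ such that $s_j$ divides $x$. For $x$ of level $j$, define its parent and its amplitude by
\[
x'=x-s_j,\qquad a_x=2^{-j}e^{-\phi(s_j)} .
\]
The root is $0$, with $a_0=1$. Each site has at most one child of each level.

Let $x$ have level $j$. A step to the parent from a site of level at most $j$ never skips a multiple of $s_{j+1}$. All ancestors of such a multiple are again multiples of $s_{j+1}$. So no multiple of $s_{j+1}$ lies between $x$ and a descendant of $x$, and $|T_x|\le s_{j+1}$.

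There are at most $n/s_j$ sites of level $j$. Thus $\Omega=\prod_xa_x/|T_x|$ satisfies
\begin{equation}\label{eq:Omega}
-\log\Omega\le\log n+\sum_{j:\,s_j<n}\frac n{s_j}\big(\phi(s_j)+j\log2+\log s_{j+1}\big)\le n\big(\Sigma(n)+6\big).
\end{equation}
Here we used $\phi(s_j)/s_j\le\phi(\tau_j)/\tau_j$, $\log s_{j+1}=2\tau_j\log2$, $j\le\tau_j$ and $\sum_j1/\tau_j\le2$.

\emph{The fuel.} The registers are qubits. Let $Q_x=\ket1\bra1$ and $F_x=\ket0\bra1+\ket1\bra0$ on qubit $x$, and set
\[
G_0=\sum_{x\ge0}Q_x-\sum_{x\ge1}a_x(\id-Q_{x'})F_x,\qquad W=F_0,\qquad\ket f=\ket{1\cdots1}.
\]
Then $G_0\ket f=n\ket f$, so $w_0=e^{-\beta n}$. Also $M\le2n$.

The Hamiltonian \eqref{eq:H} is two-body and has local dimension at most $10$. In the sum \eqref{eq:class} at any site, the terms $Q_x$, $PW$ and the edge to the parent contribute at most $1$ each. The edges to the children contribute at most $2$, and the clock at most $\frac14+\frac12e^{\phi(1)}$. So $H\in\mathcal H(\phi,2,J_0)$ with $J_0=6+e^{\phi(1)}$. By rescaling, we may assume $J=J_0$. In particular $n\ge e^\beta$.

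Let $v$ be any basis configuration, and let $S$ be the set of its ones. Starting from $\ket{0\cdots0}$, flip the sites of $S$ in any order in which descendants precede ancestors. Every flip is allowed, because the parent is still in the state $0$. By \eqref{eq:hook}, applied to the forest that the ancestor relation induces on $S$, there are $|S|!/\prod_{x\in S}|T_x\cap S|$ such orders. The matrix $n\id-G_1$ has nonnegative entries, so the term of order $|S|$ in its exponential series gives
\[
\me v{e^{-G_1}}{0\cdots0}\ge e^{-n}\prod_{x\in S}\frac{a_x}{|T_x\cap S|}\ge e^{-n}\Omega .
\]
This includes $v=f$. Hence $\me v{e^{-2G_1}}f\ge(e^{-n}\Omega)^2$ for every $v$. For $\beta\ge4$ it follows that
\[
w_1\ge\sum_v\me v{e^{-2G_1}}f^2\,\me v{e^{-(\beta-4)G_1}}v\ge(e^{-n}\Omega)^4e^{-4M}Z_1 .
\]
With \eqref{eq:Omega} we obtain
\begin{equation}\label{eq:treew}
\log(Z_1/w_1)\le n\big(4\Sigma(n)+36\big).
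\end{equation}
Moreover $Z_1\ge1$ by Jensen's inequality, since $\me{0\cdots0}{G_1}{0\cdots0}=0$.

\emph{Choice of the clock.} Put $\delta=1-\eta>0$ and suppose that $\Sigma(n)\le\delta\beta/100$. The following estimates hold for all $\beta\ge\beta_0$, where $\beta_0$ depends only on $\delta$.

By \eqref{eq:treew}, $\log(Z_1/w_1)\le\delta\beta n/16$, and so $\log(w_1/w_0)\ge\beta n/2$. Let $m$ be the largest integer such that $N=8m$ satisfies $N\log N\le\beta n/2$. Then $m\ge2$ and $N\log N\ge\beta n/4$. This gives $N^2\ge n\ge e^\beta$, hence $\log N\ge\beta/2$, and hence $N\le n$. Each half therefore has exactly $n$ sites. Lemma~\ref{lem:clock} yields
\[
\IM(A:B)\ge\frac{\delta\beta n}4-\frac{\delta\beta n}8-32n-4\beta-11n\log\beta\ge\frac{\delta\beta n}{10}.
\]
The theorem follows with $c=J_0^{-1}\min\{\delta/100,\,1/\beta_0\}$. \qed

\end{document}
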